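# Two-sided bounds with absolute constants for GMRES with initial iterations on discs and on radial and centred ellipses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $k$ steps of GMRES are preceded by $n$ Richardson iterations, the residual is governed by $\Gamma_{n,k}^D=\min_p\max_{\lambda\in D}|\lambda^np(\lambda)|$. Here $\deg p\le k$, $p(1)=1$, and $D\subset\mathbb C\setminus\{1\}$ contains the spectrum of the iteration matrix. Sidi and Shapira estimated $\Gamma^D_{n,k}$ on real intervals $[0,\beta]$ to within a factor $\sqrt{(k+1)(2n+2k+1)}$, and gave an upper bound for ellipses. We determine $\Gamma_{n,k}^D$ to within a factor 164 for every ellipse whose foci lie on a ray from the origin, and to within a factor 13 for segments of such rays and for all discs. For ellipses and segments centred at the origin we obtain a different formula, with these factors doubled. The factors do not depend on $n$, $k$, the eccentricity, or the position of $D$ relative to the point 1. They yield convergence bounds for GMRES$(n,k)$ that are sharp on these sets up to absolute constants.

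## 1. Introduction

Consider a nonsingular, possibly preconditioned, linear system $Ax=b$, and the Richardson iterates

$$x_{j+1}=(I-A)x_j+b,\qquad j=0,1,\ldots. \tag{1.1}$$

The method GMRES$(n,k)$ of Sidi and Shapira [16] starts GMRES [13] from $x_n$ and stops it after $k$ steps, with a vector $s_{n,k}$. The initial iterations need no inner products and little storage, so one would like to know precisely how much they gain. This leads to the quantity

$$\Gamma_{n,k}^D=\min_{p\in\mathcal P_k}\max_{\lambda\in D}|\lambda|^n|p(\lambda)|,\qquad \mathcal P_k=\{p:\ \deg p\le k,\ p(1)=1\}, \tag{1.2}$$

where $D\subset\mathbb C\setminus\{1\}$ contains the spectrum of $I-A$. For complex $\alpha\ne\beta$ and $\tau\ge1$, write

$$\mathcal E(\alpha,\beta;\tau)=\{Z(\zeta):|\operatorname{Re}\zeta|\le\log\tau\},\qquad Z(\zeta)=\frac{\alpha+\beta}2+\frac{\beta-\alpha}2\cosh\zeta. \tag{1.3}$$

This is a filled ellipse with foci $\alpha,\beta$. It reduces to the segment $[\alpha,\beta]$ when $\tau=1$.

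The main result of [16], theorem 3.1 there, bounds $\Gamma_{n,k}^{[0,\beta]}$ from both sides by means of Jacobi polynomials. The upper bound is

$$\Gamma_{n,k}^{[0,\beta]}\le\frac{|\beta|^n}{|P_k^{(0,2n)}(2/\beta-1)|}. \tag{1.4}$$

For real $\beta$ it is shown to be too large by a factor of at most $\sqrt{(k+1)(2n+2k+1)}$. The segment $[-\beta,\beta]$ is treated similarly. For ellipses with the same foci, the upper bounds are multiplied by $\tau^{n+k}$, and no matching lower bound is given.

Potential theory supplies a lower bound for $\Gamma_{n,k}^D$, the weighted Bernstein–Walsh inequality, which has the correct exponential rate [14,15]. The question is how much that inequality loses. The closest earlier work is by Beckermann and Helart [1]. For a class of weights that includes $\lambda^n$, they proved that the loss is at most $e^{15383}$ when $D$ is a real interval on one side of the zeros of the weight, the normalization point is real, and $k\ge2$. Ellipses with $n=0$ are studied in [6], and polynomials with a prescribed zero on a circle in [2,11]. Precise asymptotics as $k\to\infty$, with the set and the weight fixed, can be found in [3–5,19]. We know of no earlier estimate for ellipses or discs that is sharp to within a constant, uniformly in $n$ and $k$.

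The purpose of this work is to prove such an estimate. Call $D$ *radial* if it is a closed disc, or if $D=\mathcal E(\alpha,\beta;\tau)$ with $\beta\in\mathbb C\setminus\{0\}$, $\alpha/\beta\in[0,1)$ and $\tau\ge1$. We show that for all radial $D\subset\mathbb C\setminus\{1\}$ and all $n$ and $k$,

$$L_{n,k}^D\le\Gamma_{n,k}^D\le164\,L_{n,k}^D, \tag{1.5}$$

with 13 in place of 164 for segments and discs. The number $L^D_{n,k}$ is given by the Green function of a single arc of $\partial D$, and it is elementary for segments. We also determine $\Gamma_{n,k}^D$ up to an absolute constant for $D=\mathcal E(-\beta,\beta;\tau)$, where the Bernstein–Walsh bound can have the wrong order. This covers the segments $[0,\beta]$ and $[-\beta,\beta]$ of [16], for complex $\beta$, and all ellipses confocal with them. Ellipses in other positions are not treated, and the constants are not claimed to be optimal.

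The proof has two ingredients. The first is a concavity property of the weighted equilibrium density on an ellipse, which we obtain from a maximum principle without computing the density. The second is a discretization of this density. As in [1,18], we put one zero in each cell of unit mass; concave increasing densities also appear in [1]. We then shift neighbouring zeros in opposite directions and average over the shift, in the spirit of antithetic sampling [8]. The averaging removes the need for any lower estimate at the point 1.

Section 2 relates GMRES$(n,k)$ to (1.2). Section 3 contains the bounds, and section 4 compares them with the earlier ones. The two ingredients are proved in the appendix.

## 2. Reduction to the min–max problem

Let $r(x)=b-Ax$ and $T=I-A$, and let $\|\cdot\|$ be the Euclidean norm. Since $r(x_n)=T^nr(x_0)$, the definition of GMRES gives

$$\|r(s_{n,k})\|=\min_{p\in\mathcal P_k}\|p(T)T^nr(x_0)\|. \tag{2.1}$$

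Let $D\subset\mathbb C\setminus\{1\}$ be compact. If $X^{-1}TX$ is diagonal with entries in $D$, then, as in [16],

$$\|r(s_{n,k})\|\le\|X\|\,\|X^{-1}\|\,\Gamma_{n,k}^D\,\|r(x_0)\|. \tag{2.2}$$

Crouzeix's conjecture, proved by Jin [9] and by Lorist and Schwenninger [12], states that $\|P(T)\|\le2\max_{W(T)}|P|$ for every square matrix $T$ and every polynomial $P$. Here $W(T)$ is the numerical range. Thus, whether or not $T$ is diagonalizable,

$$\|r(s_{n,k})\|\le2\,\Gamma_{n,k}^D\,\|r(x_0)\|\qquad\text{if }W(T)\subset D. \tag{2.3}$$

Equality holds in (2.2) for a suitable diagonal $T$, by a standard argument (compare [7,10]). The minimax theorem gives $(\Gamma_{n,k}^D)^2=\max_\mu\min_{p\in\mathcal P_k}\int|\lambda^np|^2\,d\mu$, where $\mu$ ranges over the probability measures on $D$. Only finitely many moments of $\mu$ are involved, so by Carathéodory's theorem there is a maximizer $\sum_j w_j\delta_{\lambda_j}$ with finite support. For $T=\operatorname{diag}(\lambda_j)$ and $r(x_0)=(\sqrt{w_j})_j$, (2.1) becomes

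$$\|r(s_{n,k})\|=\Gamma_{n,k}^D\,\|r(x_0)\|. \tag{2.4}$$

## 3. Bounds for $\Gamma_{n,k}^D$

In (1.2) we now allow any real $n\ge0$. Let $D\subset\mathbb C\setminus\{1\}$ be radial. We parametrize its boundary by

$$z(\theta)=\begin{cases}Z(\sigma+i\theta),\quad\sigma=\log\tau,&\text{if }D=\mathcal E(\alpha,\beta;\tau),\\ \gamma+Re^{i(\theta+\arg\gamma)}&\text{if }D=\{|\lambda-\gamma|\le R\},\end{cases}$$

with $\arg0=0$. For $0<t\le\pi$, let $S_t=\{z(\theta):|\theta|\le t\}$. Let $G_t$ be the component of $\overline{\mathbb C}\setminus S_t$ that contains $\infty$, and let $g_t(\cdot,\cdot)$ be its Green function. We set $g_t(\cdot,0)=0$ if $0\notin G_t$. Define

$$L_{n,k}^D=\sup_{0<t\le\pi}\exp\{n\,g_t(1,0)-(n+k)\,g_t(1,\infty)\},\qquad k\ge1, \tag{3.1}$$

and $L_{n,0}^D=\max_D|\lambda|^n=\Gamma_{n,0}^D$. In the derivations below, $k\ge1$.

For $\zeta=\xi+i\theta$, put

$$\ell(\zeta)=\log|2\sinh(\zeta/2)|=\tfrac12\log(2\cosh\xi-2\cos\theta).$$

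This function is even in $\xi$ and in $\theta$, and $\Delta\ell=2\pi\delta_0$ on the cylinder $\mathbb C/2\pi i\mathbb Z$. The formula for a difference of hyperbolic cosines gives

$$\log|Z(\zeta)-Z(\zeta')|=\ell(\zeta-\zeta')+\ell(\zeta+\zeta')+\log\frac{|\beta-\alpha|}4. \tag{3.2}$$

Finally, let $\mathcal F_k$ be the class of functions $f$ on $[-\pi,\pi]$ with $\int f=k$ that have the form

$$f(\theta)=\begin{cases}\phi(1+\cos\theta),&|\theta|<\theta_0,\\0,&\text{otherwise,}\end{cases} \tag{3.3}$$

where $0<\theta_0\le\pi$ and $\phi$ is positive, nondecreasing and concave on $(1+\cos\theta_0,2]$. Every such $f$ is even and bounded.

### 3.1. $D$ is radial: the lower bound

We claim that there are $f\in\mathcal F_k$ and $F\in\mathbb R$ such that the functions

$$V(\lambda)=\int_{-\pi}^{\pi}\log|\lambda-z(t)|\,f(t)\,dt,\qquad u(\lambda)=n\log|\lambda|+V(\lambda)-F$$

satisfy

$$u=0\ \text{ on }S_{\theta_0},\qquad u\le0\ \text{ on }D. \tag{3.4}$$

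Since $u$ is subharmonic, it suffices to check this on $\partial D$.

If $D=\mathcal E(\alpha,\beta;\tau)$, choose $a\ge0$ with $\cosh a=(\beta+\alpha)/(\beta-\alpha)$, so that $Z(a+i\pi)=0$. Take $f$ and $U$ from theorem A.1 in the appendix. By (3.2) and the evenness of $f$, the function $u(Z(\zeta))-U(\zeta)$ is constant. Hence (3.4) holds for a suitable $F$.

If $D$ is a disc with $\gamma\ne0$, apply theorem A.1 with $\sigma=0$ and $a=|\log(|\gamma|/R)|$. Then $u(z(\theta))-\frac12U(i\theta)$ is constant, and (3.4) follows again. If $\gamma=0$, take $f=k/2\pi$. This proves the claim. In all cases $V$ is continuous, because $f$ is bounded.

Let $\deg p\le k$. The function $\log|p|-V$ is subharmonic in $\overline{\mathbb C}\setminus S_{\theta_0}$ and equals $\log(|\lambda|^n|p|)-F$ on $S_{\theta_0}$. The maximum principle gives the weighted Bernstein–Walsh inequality

$$|\lambda|^n|p(\lambda)|\le e^{u(\lambda)}\max_{w\in D}|w|^n|p(w)|,\qquad\lambda\in\mathbb C. \tag{3.5}$$

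In particular, $\Gamma_{n,k}^D\ge e^{-u(1)}$.

To identify $u(1)$, consider $u-(n+k)g_t(\cdot,\infty)+ng_t(\cdot,0)$ in $G_t$. The logarithmic singularities cancel, so this function is subharmonic. By (3.4) its boundary values are at most 0, and hence it is at most 0 at the point 1. For $t=\theta_0$ it is harmonic with zero boundary values, and so vanishes. Therefore the supremum in (3.1) is attained at $t=\theta_0$, and

$$L_{n,k}^D=e^{-u(1)}=e^{F-V(1)}\le\Gamma_{n,k}^D. \tag{3.6}$$

### 3.2. $D$ is radial: the upper bound

Put

$$C_0=32e^{-11/12},\qquad\text{so that}\quad C_0<13,\quad C_0^2<164.$$

Theorem A.3 attaches to $f\in\mathcal F_k$ and to each $\varepsilon\in(-\frac12,\frac12)$ nodes $\theta_1,\ldots,\theta_k$ and a number $M(\varepsilon)$. For all $\zeta\in\mathbb C$, the error

$$E_\varepsilon(\zeta)=\sum_{j=1}^k\ell(\zeta-i\theta_j)-\int_{-\pi}^\pi\ell(\zeta-it)f(t)\,dt \tag{3.7}$$

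satisfies

$$\int_{-1/2}^{1/2}E_\varepsilon(\zeta)\,d\varepsilon=0,\qquad E_\varepsilon(\zeta)\le M(\varepsilon),\qquad\int_{-1/2}^{1/2}M(\varepsilon)\,d\varepsilon=\log C_0. \tag{3.8}$$

Let $p_\varepsilon(\lambda)=\prod_{j=1}^k(\lambda-z(\theta_j))$. There are three cases.

(i) If $D$ is an ellipse with $\tau>1$, then (3.2) gives, for $\lambda=Z(\zeta)$,
$$\log|p_\varepsilon(\lambda)|-V(\lambda)=E_\varepsilon(\zeta-\sigma)+E_\varepsilon(-\zeta-\sigma).$$

(ii) If $D$ is a disc, then $\log|p_\varepsilon(\lambda)|-V(\lambda)=E_\varepsilon(\zeta)$ for $\lambda=\gamma+Re^{\zeta+i\arg\gamma}$.

(iii) If $D$ is a segment, we apply theorem A.3 to $2f\in\mathcal F_{2k}$ instead. Its nodes satisfy $\theta_{2k+1-j}=-\theta_j$, and we form $p_\varepsilon$ from the first $k$ of them. By (3.2), $\log|p_\varepsilon(\lambda)|-V(\lambda)=E_\varepsilon(\zeta)$ for $\lambda=Z(\zeta)$, where $E_\varepsilon$ now belongs to $2f$.

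Set $d=2$ in case (i) and $d=1$ otherwise. By (3.4) and (3.8),
$$|\lambda|^n|p_\varepsilon(\lambda)|\le e^{F+dM(\varepsilon)}\quad\text{on }D,\qquad \int_{-1/2}^{1/2}\log|p_\varepsilon(1)|\,d\varepsilon=V(1).$$
The zeros of $p_\varepsilon$ lie in $D$, so $p_\varepsilon/p_\varepsilon(1)\in\mathcal P_k$. Hence, for every $\varepsilon$,

$$\log\Gamma_{n,k}^D\le F+dM(\varepsilon)-\log|p_\varepsilon(1)|.$$

Integration over $\varepsilon$ gives $\log\Gamma_{n,k}^D\le F-V(1)+d\log C_0$. Together with (3.6), this proves our main result.

**Theorem 3.1.** *Let $D\subset\mathbb C\setminus\{1\}$ be a closed disc, or a set $\mathcal E(\alpha,\beta;\tau)$ with $\beta\in\mathbb C\setminus\{0\}$, $\alpha/\beta\in[0,1)$ and $\tau\ge1$. Then, for all real $n\ge0$ and all integers $k\ge0$,*

$$L_{n,k}^D\le\Gamma_{n,k}^D\le C\,L_{n,k}^D,$$

*where $C=C_0<13$ if $D$ is a segment or a disc, and $C=C_0^2<164$ otherwise.*

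### 3.3. The case $D=[0,\beta]\subset\mathbb C\setminus\{1\}$

The conditions (3.4) characterize the weighted equilibrium measure [14, theorem I.3.3]. For the weight $x^{n/k}$ on $[0,1]$, its support is $[q^2,1]$ with $q=n/(n+k)$; see [15] or [1, theorem 1.3]. Hence $S_{\theta_0}=[q^2\beta,\beta]$.

The function $\sqrt{(\lambda-\beta)/(\lambda-q^2\beta)}$ maps the complement of this segment onto the right half-plane. It sends $\infty$ to 1 and, if $n>0$, it sends 0 to $1/q$. Inserting the Green function of the half-plane in (3.1) at $t=\theta_0$, we obtain:

**Corollary 3.2.** *Let $\beta\in\mathbb C\setminus\{0\}$, $1\notin[0,\beta]$, $n\ge0$ and $k\ge1$. Put*

$$q=\frac n{n+k},\qquad\varrho=\sqrt{\frac{1-\beta}{1-q^2\beta}}\quad(\operatorname{Re}\varrho>0),\qquad L=\left|\frac{1-\varrho}{1+\varrho}\right|^{n+k}\left|\frac{1+q\varrho}{1-q\varrho}\right|^n.$$

*Then $L\le\Gamma_{n,k}^{[0,\beta]}\le13L$.*

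### 3.4. $D$ is an ellipse or a segment centred at the origin

Let $D=\mathcal E(-\beta,\beta;\tau)$. As in [16], we square the variable. The image of $D$ under $\lambda\mapsto\lambda^2$ is the radial set $D'=\mathcal E(0,\beta^2;\tau^2)$. Since $D=-D$, the condition $1\notin D$ implies $1\notin D'$. Define

$$\widetilde L_{n,k}^D=\min\left\{L^{D'}_{n/2,\,\lfloor k/2\rfloor},\ L^{D'}_{(n+1)/2,\,\lfloor(k-1)/2\rfloor}\right\}. \tag{3.9}$$

**Theorem 3.3.** *Let $D=\mathcal E(-\beta,\beta;\tau)\subset\mathbb C\setminus\{1\}$ with $\beta\in\mathbb C\setminus\{0\}$, and let $n\ge0$ and $k\ge1$. Then*

$$\tfrac12\widetilde L_{n,k}^D\le\Gamma_{n,k}^D\le C\,\widetilde L_{n,k}^D,$$

*where $C=13$ if $\tau=1$, and $C=164$ if $\tau>1$.*

*Proof.* Restricting (1.2) to even polynomials gives $\Gamma^{D'}_{n/2,\lfloor k/2\rfloor}$. Restricting it to odd polynomials gives $\Gamma^{D'}_{(n+1)/2,\lfloor(k-1)/2\rfloor}$. Let $\Gamma'$ be the smaller of the two, so that $\Gamma_{n,k}^D\le\Gamma'$.

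Conversely, let $p\in\mathcal P_k$. Neither of the polynomials $\frac12(p(\lambda)\pm p(-\lambda))$ has a larger weighted maximum on $D$ than $p$. One of them has modulus at least $\frac12$ at the point 1. Hence $\Gamma_{n,k}^D\ge\frac12\Gamma'$. Now apply theorem 3.1 to $D'$. □

*Remark.* For nonreal $\beta$, both parities must be kept. For example, let $D=[-iy,iy]$ with $y>0$, $n=0$ and $k=1$. The odd polynomial gives the value $y$, which may be arbitrarily large, while $\Gamma_{0,1}^D\le1$.

Combining theorems 3.1 and 3.3 with (2.2)–(2.4), we obtain:

**Corollary 3.4.** *Let $D\subset\mathbb C\setminus\{1\}$, and let $n\ge0$ and $k\ge1$ be integers. Suppose that either $D$ is radial and $L=L_{n,k}^D$, or $D=\mathcal E(-\beta,\beta;\tau)$ and $L=\widetilde L_{n,k}^D$.*

*(a) If $X^{-1}(I-A)X$ is diagonal with entries in $D$, then $\|r(s_{n,k})\|\le164\,\|X\|\|X^{-1}\|\,L\,\|r(x_0)\|$.*

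*(b) If $W(I-A)\subset D$, then $\|r(s_{n,k})\|\le328\,L\,\|r(x_0)\|$.*

*(c) There are a diagonal matrix $I-A$ with entries in $D$ and a residual $r(x_0)\ne0$ for which $\|r(s_{n,k})\|\ge\frac12L\,\|r(x_0)\|$.*

## 4. Comparison of the bounds

*Segments.* Each of the two bounds in [16, theorem 3.1] misses $\Gamma_{n,k}^{[0,\beta]}$ by an unbounded factor. For $k=0$, the lower one is too small by $\sqrt{2n+1}$. For $n=0$ and fixed $\beta\in(0,1)$, the Laplace–Heine formula [17, theorem 8.21.1] shows that (1.4) is too large by a factor of order $\sqrt k$.

For moderate parameters, (1.4) can still be the better upper bound. With $\beta=0.96$, $n=50$ and $k=20$, corollary 3.2 gives $\varrho=0.28$ and
$$L=(9/16)^{70}(3/2)^{50}\approx2.06\times10^{-9},\qquad 13L\approx2.7\times10^{-8}.$$
The bounds tabulated in [16] are $1.23\times10^{-9}$ and $1.77\times10^{-8}$.

*Ellipses.* Here the difference is exponential. Let $B=[0,\beta]$ and $D=\mathcal E(0,\beta;\tau)\not\ni1$, with $\tau>1$ and $n,k\ge1$. Let $u$ be the function in (3.4) for $B$.

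The function $u-(n+k)g_\pi(\cdot,\infty)$, where $g_\pi$ belongs to $B$, is harmonic and nonpositive outside $B$. It is not identically zero, because $u(0)=-\infty$. Hence $\max_Du=(n+k)(\log\tau-\delta)$, where $\delta>0$ depends only on $n/k$ and $\tau$. By (3.5),

$$\Gamma_{n,k}^D\le e^{-\delta(n+k)}\,\tau^{n+k}\,\Gamma_{n,k}^{B}.$$

So the ellipse bound of [16] is too large by a factor of at least $e^{\delta(n+k)}$. The upper bound of theorem 3.1 is too large by a factor of at most 164.

*Centred sets.* For any ellipse or segment $D$, the weighted equilibrium measure gives a function $u$ satisfying (3.5), and thus a lower bound $L^*_{n,k}=e^{-u(1)}$. It satisfies $L^*_{2n,2k}=(L^*_{n,k})^2$. One might hope that $\Gamma_{n,k}^D/L^*_{n,k}$ is always bounded, but this is false.

Take $D=[-\beta,\beta]$ with $0<\beta<1$. Interpolation at $\pm\beta$ gives $\Gamma_{n,1}^D=\beta^{n+1}$. The polynomial $(\lambda^2-\beta^2)/(1-\beta^2)$ gives

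$$(L^*_{n,1})^2\le\Gamma_{2n,2}^D\le\frac{\beta^{2n+2}}{(n+1)(1-\beta^2)}.$$

Thus $\Gamma_{n,1}^D/L^*_{n,1}\ge\sqrt{(n+1)(1-\beta^2)}$. Some restriction on the foci is therefore necessary in theorem 3.1, and centred sets need a separate formula such as (3.9).

## Appendix

### A.1. Concavity of the equilibrium density

**Theorem A.1.** *Let $n,a,\sigma\ge0$ and $k>0$ be real. There is an $f\in\mathcal F_k$, with $\theta_0$ as in (3.3), such that*

$$U(\zeta)=\sum_\pm\left\{n\,\ell(\zeta\pm a-i\pi)+\int_{-\pi}^\pi\ell(\zeta\pm\sigma-it)f(t)\,dt\right\}$$

*satisfies $U(\sigma+i\theta)\le U(\sigma)$ for all real $\theta$, with equality for $|\theta|\le\theta_0$.*

*Proof.* For $n=0$, take $f=k/2\pi$. Let $n>0$. We first construct a density for each $\theta_0\in(0,\pi)$, and then adjust its mass. Throughout, $\zeta=\xi+i\theta$.

*Step 1: a Dirichlet problem.* Let $K=\{\pm\sigma+i\theta:|\theta|\le\theta_0\}$ and $\Omega=\{0<\theta<\pi\}\setminus K$. The set $K$ consists of two slits, which coincide if $\sigma=0$. The function

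$$v_0=-\frac{\partial}{\partial\theta}\sum_\pm n\,\ell(\zeta\pm a-i\pi)=\frac n2\sum_\pm\frac{\sin\theta}{\cosh(\xi\pm a)+\cos\theta}$$

is harmonic on the cylinder except at $\pm a+i\pi$, and it is positive for $0<\theta<\pi$.

Let $v_1$ be the bounded harmonic function in $\Omega$ with boundary values $v_0$ on $K$ and 0 on the lines $\theta=0,\pi$. By odd reflection, $v_1$ extends to a continuous function on the cylinder that is harmonic off $K$. Put $v=v_0-v_1$. Then $v$ is even in $\xi$, odd in $\theta$, and zero on $K$. By the maximum principle, $0\le v\le v_0$ in $\Omega$.

Away from the tips of $K$, the function $v$ continues harmonically across $K$ from either side. Near a tip $\pm\sigma+i\theta_0$, put $\omega=(\theta-\theta_0)+i(\xi\mp\sigma)$, so that the slit lies on the negative $\omega$-axis. Reflection in the variable $\omega^{1/2}$ (principal branch) gives a convergent expansion

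$$v=\operatorname{Re}\big(a_1\omega^{1/2}+ia_2\omega+a_3\omega^{3/2}+\cdots\big) \tag{A.1}$$

with real $a_j$. Since $v\ge0$ there, $a_1\ge0$.

*Step 2: a differential inequality.* We claim that

$$Y:=\sin\theta\,\frac\partial{\partial\theta}\Big(\frac v{\sin\theta}\Big)=v_\theta-v\cot\theta\ge0\quad\text{in }\Omega. \tag{A.2}$$

From $\Delta v=0$ we get $\Delta Y=2Y/\sin^2\theta$. So $Y$ cannot have a negative minimum in $\Omega$. It therefore suffices to show that $\liminf Y\ge0$ at each boundary point and at infinity.

- On $K$, for $0<\theta<\theta_0$, we have $v=v_\theta=0$, so $Y=0$.
- At a tip, (A.1) gives $Y=\frac12a_1\operatorname{Re}\omega^{-1/2}+O(|\omega|^{1/2})$, and the first term is nonnegative.
- At a point of the lines $\theta=0,\pi$ other than $\pm a+i\pi$, the function $v$ is smooth and odd with respect to that line, so $Y\to0$. At the points $\pm\sigma$, this applies to the continuation of $v$ from each side of $K$.
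- At $\pm a+i\pi$, the contribution of $v_1$ to $Y$ tends to 0 for the same reason. The contribution of $v_0$ is nonnegative, because $v_0/\sin\theta$ increases with $\theta$ on $(0,\pi)$.
- For large $|\xi|$, $v$ is a series $\sum_{j\ge1}c_je^{-j|\xi|}\sin j\theta$. Hence $Y\to0$ uniformly as $|\xi|\to\infty$.

This proves (A.2).

*Step 3: the density.* For $|\theta|<\theta_0$, let $J(\theta)$ be the jump $v_\xi(\sigma+0,\theta)-v_\xi(\sigma-0,\theta)$ if $\sigma>0$, and half of this jump if $\sigma=0$. The function $J$ is odd, and it is integrable by (A.1).

Both $v$ and $Y$ are nonnegative in $\Omega$ and vanish on the slit, so their $\xi$-derivatives have nonnegative jumps across it. This means that

$$J\ge0\quad\text{and}\quad(J/\sin\theta)'\ge0\qquad\text{for }0<\theta<\theta_0. \tag{A.3}$$

As a distribution on the cylinder, $-\Delta v_1$ is the sum of the measures $J(\theta)\,d\theta$ on the two slits. By (A.1) there is no mass at the tips. Consequently

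$$v_1(\zeta)=-\frac1{2\pi}\sum_\pm\int_{-\theta_0}^{\theta_0}\ell(\zeta\pm\sigma-it)J(t)\,dt. \tag{A.4}$$

Indeed, the difference of the two sides is harmonic on the cylinder. It is bounded because $\int J=0$, and it is odd in $\theta$, so it vanishes.

Define $f(\theta)=\frac1{2\pi}\int_{|\theta|}^{\theta_0}J(t)\,dt$ for $|\theta|<\theta_0$, and $f=0$ elsewhere. If we write $f=\phi(1+\cos\theta)$, then $\phi'=J/(2\pi\sin\theta)$. By (A.3), $\phi$ is nonnegative, nondecreasing and concave. It is not identically zero, by (A.4), and so it is positive. Thus $f\in\mathcal F_\kappa$, where $\kappa=\kappa(\theta_0)=\int f$.

The function $f$ is absolutely continuous on the circle, with $f'=-J/2\pi$ on $(-\theta_0,\theta_0)$. So (A.4) gives $U_\theta=-v_0+v_1=-v$. Hence $U(\sigma+i\theta)$ is constant for $0\le\theta\le\theta_0$ and nonincreasing for $\theta_0\le\theta\le\pi$. As $U$ is even in $\theta$, the theorem holds when $k=\kappa(\theta_0)$.

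*Step 4: continuity of the mass.* Fix $\theta_*<\pi$. Let $\chi$ be a smooth, compactly supported function on the cylinder that equals $\theta$ near $\{\pm\sigma+i\theta:|\theta|\le\theta_*\}$. For $\theta_0\le\theta_*$,

$$\kappa(\theta_0)=\frac1{2\pi}\int_{-\theta_0}^{\theta_0}\theta J(\theta)\,d\theta=-\frac1{4\pi}\iint v_1\,\Delta\chi\,d\xi\,d\theta. \tag{A.5}$$

Since $|v_1|\le\max_K|v_0|$, we have $\kappa(\theta_0)\to0$ as $\theta_0\to0$.

Now let $\theta_0$ range over a compact subinterval of $(0,\pi)$. Since $0\le v\le v_0$, the function $v$ is uniformly bounded on discs of a fixed radius about the tips. The reflection used for (A.1) then gives $v=O(|\omega|^{1/2})$ uniformly. If $\theta_0$ is increased by $\delta$, the change in $v_1$ is, by the maximum principle, at most the maximum of the old $v$ on the added pieces of the slits. This is $O(\delta^{1/2})$. By (A.5), $\kappa$ is continuous.

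*Step 5: the remaining masses.* If $k$ is not a value of $\kappa$, then $\kappa<k$ on $(0,\pi)$ by step 4. For $\theta_0>\pi/2$, concavity gives $f(\theta)\ge f(0)\cos\theta$ on $[-\pi/2,\pi/2]$. Hence $f\le f(0)\le k/2$.

By Helly's theorem, there is a sequence $\theta_0\to\pi$ along which $\phi$ converges pointwise on $(0,2]$ to a nonnegative, nondecreasing, concave function. Let $f^*$ be the corresponding density. By dominated convergence, $\int f^*\le k$, and the function $U$ formed with $f^*$ is constant on $\{\sigma+i\theta:|\theta|<\pi\}$. Since $e^U$ is continuous, this extends to $|\theta|\le\pi$.

Adding a constant to $f^*$ changes $U$ by a function of $\xi$ alone. Therefore $f=f^*+(k-\int f^*)/2\pi$ belongs to $\mathcal F_k$ and has the required property, with $\theta_0=\pi$. □

### A.2. A midpoint rule with alternating shifts

Let $k\ge1$ be an integer and $|\varepsilon|<\frac12$. For $G$ integrable on $(0,k)$, put

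$$m_j=j-\tfrac12+(-1)^j\varepsilon,\qquad Q_\varepsilon[G]=\sum_{j=1}^kG(m_j)-\int_0^kG(m)\,dm.$$

As $\varepsilon$ varies, $m_j$ sweeps out the cell $(j-1,j)$ at unit speed. Hence

$$\int_{-1/2}^{1/2}Q_\varepsilon[G]\,d\varepsilon=0. \tag{A.6}$$

Let $N(\varepsilon)$ count how many of the two inequalities $m_1<\frac12$ and $m_k>k-\frac12$ hold. Each of them holds for exactly one sign of $\varepsilon$.

**Theorem A.2.** *(a) If $G(m)=\log|m-m_0|$ with $0<m_0<k$, then*

$$Q_\varepsilon[G]\le\log2+2\log(1+2|\varepsilon|).$$

*(b) Let $G$ be convex and integrable on $(0,k)$, and let $\nu>0$. If $m^\nu e^{G(m)}$ is nondecreasing and $(k-m)^\nu e^{G(m)}$ is nonincreasing, then*

$$Q_\varepsilon[G]\le\nu N(\varepsilon)\log\frac1{1-2|\varepsilon|}.$$

*Proof.* Write $Q_\varepsilon[G]=Q_0[G]+\sum_jd_j$, where $d_j=G(m_j)-G(j-\frac12)$.

(a) Let $m_0$ lie in the closed cell with index $l$, at distance $t\le\frac12$ from its midpoint. By continuity we may assume $t>0$.

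By concavity, the midpoint rule overestimates the integral of $G$ on every cell $[j-1,j]$ with $j\in\mathbb Z$, $j\ne l$. Adding the cells outside $[0,k]$, we get

$$Q_0[G]\le\lim_{r\to\infty}\Big\{\sum_{|j|\le r}\log|j-t|-\int_{-r-1/2}^{r+1/2}\log|m-t|\,dm\Big\}=\log(2\sin\pi t).$$

The limit is evaluated by the product formula for the sine and Stirling's formula.

Next, $d_l\le\log(1+|\varepsilon|/t)$. Consider the nodes with $j>l$, and set the first one aside if it moves to the right. The others form adjacent pairs that move apart, followed by at most one node that moves to the left. Each pair contributes at most 0 to $\sum d_j$, by concavity. So does the unpaired last node, since it approaches $m_0$. The same argument applies to the nodes with $j<l$.

The nodes $l-1$ and $l+1$ move in the same direction, so at most one node is set aside in all. It contributes at most $\log(1+|\varepsilon|/(1-t))$. Using $\sin\pi t\le4t(1-t)$, we conclude that

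$$e^{Q_\varepsilon[G]}\le\frac{2\sin\pi t}{t(1-t)}\,(t+|\varepsilon|)(1-t+|\varepsilon|)\le8\left(\tfrac12+|\varepsilon|\right)^2.$$

(b) By convexity, $Q_0[G]\le0$. Set aside the first node if it moves to the left, and the last node if it moves to the right. The others form adjacent pairs that move towards each other. Each pair contributes at most 0, by convexity. By the monotonicity assumptions, each of the $N(\varepsilon)$ nodes set aside contributes at most $-\nu\log(1-2|\varepsilon|)$. □

### A.3. Discretization of the potential

For $f\in\mathcal F_k$ and $0<m<k$, define $\theta(m)\in(-\theta_0,\theta_0)$ by $\int_{-\pi}^{\theta(m)}f=m$. Put $\theta_j=\theta(m_j)$. If $k$ is even, then $m_{k+1-j}=k-m_j$, and so $\theta_{k+1-j}=-\theta_j$.

**Theorem A.3.** *Let $k\ge1$ be an integer and $f\in\mathcal F_k$. With these nodes, the error (3.7) satisfies (3.8) for all $\zeta\in\mathbb C$, with an integrable function $M$ that does not depend on $\zeta$.*

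*Proof.* We have $E_\varepsilon(\zeta)=Q_\varepsilon[\ell(\zeta-i\theta(\cdot))]$. So the first relation in (3.8) is a case of (A.6).

With $w=e^\zeta$, we also have $E_\varepsilon=Q_\varepsilon[\log|w-e^{i\theta(\cdot)}|]$. This is subharmonic on the $w$-sphere outside the arc $\{e^{i\theta}:|\theta|\le\theta_0\}$, and its exponential is continuous everywhere. It is therefore enough to bound $E_\varepsilon(i\theta(m_0))$ for $0<m_0<k$.

Put $y(m)=\tan(\theta(m)/2)$ and $h=y'$, and define

$$\psi(m)=\log\frac{y(m)-y(m_0)}{m-m_0}=\log\int_0^1h\big(m_0+t(m-m_0)\big)\,dt. \tag{A.7}$$

The functional $Q_\varepsilon$ annihilates constants. So the formula for a difference of tangents gives

$$E_\varepsilon(i\theta(m_0))=Q_\varepsilon\big[\log|\cdot-m_0|\big]+Q_\varepsilon[\psi]+Q_\varepsilon\big[\log\cos(\theta(\cdot)/2)\big]. \tag{A.8}$$

All three functions are integrable, since $f$ is bounded. We show that $\psi$ satisfies the assumptions of theorem A.2(b) with $\nu=13/12$.

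*Convexity.* Let $c=1+\cos\theta=2/(1+y^2)$ and $\eta=1/c$. Then $d\theta/dy=c$. Hence $h(m)=H(y(m))$, where

$$H=\frac1{c\,\phi(c)}=\frac{\eta}{\phi(1/\eta)}=\frac{\eta^2}{\eta\,\phi(1/\eta)}.$$

The middle expression shows that $H$ increases with $\eta$. The function $\eta\phi(1/\eta)$ is positive and concave, because $\phi$ is. Also, $\eta^2/t$ is jointly convex for $t>0$ and decreasing in $t$. Hence $H$ is convex in $\eta$. As $\eta=(1+y^2)/2$, it follows that $H$ is convex in $y$.

Now $(\log h)'(m)=H'(y(m))$ almost everywhere, so $\log h$ is convex. An integral of log-convex functions is log-convex, by Hölder's inequality. So $\psi$ is convex by (A.7).

*Growth of $h$.* We claim that, almost everywhere,

$$(k-m)(\log h)'(m)\le\frac{25}{12}. \tag{A.9}$$

Put $\rho=c\phi'(c)/\phi(c)\ge0$. Since $dc/dy=-yc^2$, we have $H'(y)=y(1+\rho)/\phi(c)$. So (A.9) is clear when $y\le0$.

Let $y>0$, and write $\theta=\theta(m)$. In $k-m=\int_\theta^{\theta_0}\phi(1+\cos\theta')\,d\theta'$, substitute $1+\cos\theta'=ct$ with $0<t<1$. Concavity gives $\phi(ct)\le\phi(c)(1-\rho+\rho t)$. Moreover,
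$$\sin\theta'=\sqrt{ct(2-ct)}\ge\sqrt t\,\sin\theta=\sqrt t\,cy,$$
so that $y\,|d\theta'|\le dt/\sqrt t$. Therefore

$$(k-m)H'(y)\le(1+\rho)\int_0^1(1-\rho+\rho t)_+\frac{dt}{\sqrt t}.$$

For $\rho\le1$, the right side equals $\frac{25}{12}-\frac43(\rho-\frac14)^2$. For $\rho\ge1$, we have $(1-\rho+\rho t)_+\le t^\rho$, and the right side is at most $(1+\rho)/(\rho+\frac12)\le\frac43$. This proves (A.9).

*Growth of $\psi$.* Let $\nu=13/12$ and $P(m)=(k-m)^{-\nu}$. By (A.9), the derivative $dy/dP=(k-m)^{\nu+1}h/\nu$ is nonincreasing. So $y$ is a concave increasing function of $P$. With $r=(k-m)/(k-m_0)$, we can write

$$(k-m)^\nu e^{\psi(m)}=\frac{y(m)-y(m_0)}{P(m)-P(m_0)}\cdot\frac{1-r^\nu}{(k-m_0)(1-r)}.$$

Both factors are positive and nonincreasing in $m$: the first because $y$ is concave in $P$, and the second because $r^\nu$ is convex in $r$. Thus $(k-m)^\nu e^{\psi}$ is nonincreasing. The symmetry $y(k-m)=-y(m)$ shows in the same way that $m^\nu e^\psi$ is nondecreasing.

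*Conclusion.* By (A.8) and theorem A.2, we have $E_\varepsilon\le M(\varepsilon)$ with

$$M(\varepsilon)=\log2+2\log(1+2|\varepsilon|)+\frac{13}{12}N(\varepsilon)\log\frac1{1-2|\varepsilon|}+Q_\varepsilon\big[\log\cos(\theta(\cdot)/2)\big].$$

This does not depend on $m_0$. The integrals of the four terms over $(-\frac12,\frac12)$ are $\log2$, $4\log2-2$, $\frac{13}{12}$ and, by (A.6), zero. Their sum is $5\log2-\frac{11}{12}=\log C_0$. □
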